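# Optimal Smoothing for the MAVE Single Index Estimator: A Corrected Expansion and Nearly Parametric Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the MAVE estimator of a single index and its local polynomial version of degree $q$. We assume errors independent of the covariates with three moments, a smooth link, a smooth design with all moments, a pilot estimate, and a fixed or slowly decreasing trimming level. For every bandwidth $h$ between $n^{-1/3}$ and $n^{-1/(4q+4)}$ we expand the estimation error into a linear term, a bias of order $h^{2q+2}$, and an asymptotically normal term of exact order $n^{-1}h^{-3/2}$. The last term is missing from the expansion of Xia, Härdle and Linton (2009), which is therefore false as stated. For the local linear estimator with fixed trimming and non-zero bias, their criterion gives a bandwidth of order $n^{-2/11}$ instead of $n^{-1/5}$.

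With six error moments we also expand the distribution function. Given three derivatives, a studentized local quadratic estimator is normal up to an error $O(n^{-1/2+\eta})$, for any $\eta>0$. Given six derivatives, an extrapolated estimator differs from the linear term by $O(n^{-23/26+\eta})$, which improves on the order $n^{-4/5}$ claimed earlier.

*Key words and phrases:* Bandwidth; Berry–Esseen bound; Higher order expansion; MAVE; Quadratic form; Single-index model.

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be a random sample from the single-index model

$$Y=g(\theta_0^\top X)+\varepsilon, \tag{1}$$

where $g$ is unknown and $\theta_0$ is a unit vector in $\mathbb R^p$, with $p\ge2$ fixed. Several estimators of $\theta_0$ are efficient under normal errors. They include those of Ichimura (1993) and Härdle, Hall and Ichimura (1993), and the minimum average variance estimator (MAVE) of Xia et al. (2002) and Xia (2006). Their common limit law does not involve the bandwidth. A higher order theory is needed both to choose the bandwidth and to judge the accuracy of that law.

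The closest earlier work is of three kinds.

(1) *Expansions for MAVE.* Xia, Härdle and Linton (2009), hereafter XHL, state in their Theorem 3.3 that the leading corrections to the linear term are two biases, of orders $(nh)^{-1}$ and $h^4$. They deduce that $h\propto n^{-1/5}$ is optimal and leaves an error of order $n^{-4/5}$.

(2) *Average derivatives.* Härdle and Tsybakov (1993) and Powell and Stoker (1996) found optimal bandwidths, and Nishiyama and Robinson (2000) found Edgeworth expansions. Cattaneo, Crump and Jansson (2014) showed that standard errors should account for a degenerate quadratic term, and Cattaneo et al. (2024) quantified the gain. We borrow this idea. These papers concern explicit statistics, which smooth in $p$ dimensions and are in general inefficient for $\theta_0$.

(3) *Other efficient procedures.* In a shift model, Dalalyan, Golubev and Tsybakov (2006) showed that the second order risk is that of estimating the derivative of the unknown function. For model (1) with Gaussian design, Xu et al. (2026) describe the variance cost of smoothing for a residual likelihood estimator and give an exact test.

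This paper corrects the theorem of XHL and goes beyond it. Under the conditions of Section 3 we prove the following.

(i) MAVE contains a quadratic term of exact order $n^{-1}h^{-3/2}$, whose limit law we find, and no bias of order $(nh)^{-1}$. At $h=n^{-1/5}$ the quadratic term dominates both terms kept by XHL. Our expansion covers $n^{-1/3}\lesssim h\lesssim n^{-1/8}$, uses three derivatives instead of six, and extends to local polynomials of any degree.

(ii) If $E\varepsilon^6<\infty$, a corresponding expansion holds for the distribution function. A computable standard error absorbs the quadratic term, even when $nh^3$ is bounded and the estimator is not asymptotically linear. For local quadratic fits with $n^{-1/5}\le h\le n^{-1/6}$ and a reliable pilot, the normal approximation has the parametric accuracy $n^{-1/2}$ up to an arbitrarily small power of $n$. We know of no earlier bound of this kind for an efficient index estimator.

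(iii) With the six derivatives that XHL assume, a modified estimator has remainder $O(n^{-23/26+\eta})$. Four derivatives already give $O(n^{-5/6+\eta})$.

Section 2 defines the estimators and Section 3 states the results. Section 4 gives a counterexample to the earlier expansion. The proofs occupy Sections 5 and 6.

## 2 The local polynomial MAVE method

Fix a degree $q\ge1$ and let $u(v)=(1,v,\dots,v^q)^\top$. Let $\iota_0,\iota_1$ be the first two coordinate vectors of $\mathbb R^{q+1}$. For a unit vector $\theta$ put $T_i=\theta^\top X_i$, $v_{ik}=(T_i-T_k)/h$, $K_{ik}=K(v_{ik})/h$, and

$$\hat f_k=\frac1n\sum_iK_{ik},\qquad S_k=\frac1n\sum_iK_{ik}u(v_{ik})u(v_{ik})^\top .$$

The local fit of responses $y=(y_1,\dots,y_n)$ at $T_k$ has coefficients, slope and residuals

$$\ell_k(y)=S_k^{-1}\frac1n\sum_iK_{ik}u(v_{ik})y_i,\qquad d_k(y)=\frac{\iota_1^\top\ell_k(y)}h,\qquad \hat y_{ik}=y_i-u(v_{ik})^\top\ell_k(y).$$

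Vector responses are fitted coordinatewise. Let $\rho$ be a trimming function, $\omega(t)=\rho(t)/t$ and $\omega_k=\omega(\hat f_k)$. Define

$$M(\theta)=n^{-2}\sum_{i,k}\omega_k\,d_k(Y)\,K_{ik}(X_i-X_k)\hat Y_{ik}. \tag{2}$$

The normal equations give $\theta^\top M(\theta)=0$.

For $q=1$, one step of the algorithm of XHL replaces $\theta$ by the normalization of $\theta+D^{-1}M(\theta)$, where $D$ is positive definite. At a fixed point $M(\theta)$ is a multiple of $D\theta$ and is orthogonal to $\theta$, so it vanishes. Thus their estimator is a root of (2). For any $q$, we let $\hat\theta$ be a root of $M$ nearest to a pilot estimate $\tilde\theta$. Statistics may be given arbitrary values where they are undefined.

We next define a standard error for $c^\top\hat\theta$. Let the columns $\hat B_l$ of $\hat B$ be an orthonormal basis of $\hat\theta^\perp$. Let $\hat J$ have columns

$$-n^{1/2}\hat B^\top M\{(1-n^{-1})^{1/2}\hat\theta+n^{-1/2}\hat B_l\},\qquad l=1,\dots,p-1,$$

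and put $\zeta^\top=c^\top\hat B\hat J^{-1}\hat B^\top$. For fixed $\theta$, $M$ is a quadratic polynomial in $Y$. With everything evaluated at $\theta=\hat\theta$, set

$$D_i=\zeta^\top\frac{\partial M}{\partial Y_i},\qquad D_{ij}=\zeta^\top\frac{\partial^2M}{\partial Y_i\partial Y_j},\qquad \hat\sigma^2=\frac{\sum_k\rho(\hat f_k)\hat Y_{kk}^2}{\sum_k\rho(\hat f_k)},$$

$$\hat s^2=\hat\sigma^2\sum_iD_i^2-\frac{\hat\sigma^4}2\sum_{i\ne j}D_{ij}^2. \tag{3}$$

The first sum in (3) counts the variance of the quadratic term twice. The second removes the excess, as in Cattaneo, Crump and Jansson (2014).

## 3 Main Results

Let the columns of $B$ be an orthonormal basis of $\theta_0^\perp$. In this section $T=\theta_0^\top X$ has density $f$, and

$$Z=B^\top X,\qquad\mu(t)=E(Z|T=t),\qquad\nu=Z-\mu(T),\qquad\Psi(t)=E(\nu\nu^\top|T=t).$$

The conditions involve an integer $s\ge q+1$.

**(C1)** [Errors] $\varepsilon$ is independent of $X$, with mean zero, variance $\sigma^2>0$ and $E|\varepsilon|^3<\infty$.

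**(C2)** [Design] $X$ has moments of all orders. For unit $\theta$ near $\theta_0$, $\theta^\top X$ has a density $f_\theta$. The functions $f_\theta(t)$ and $f_\theta(t)E(X|\theta^\top X=t)$ and their first $s$ derivatives are bounded, uniformly in $\theta$. So are $f_\theta(t)E(XX^\top|\theta^\top X=t)$ and its first derivative.

**(C3)** [Link function] $g',\dots,g^{(s)}$ are bounded, and $E\{g'(T)^2\nu\nu^\top\}$ is positive definite.

**(C4)** [Kernel] $K$ is a symmetric, twice continuously differentiable density supported in $[-1,1]$.

**(C5)** [Bandwidth and trimming] $c_1n^{-1/3}\le h\le c_2n^{-1/(4q+4)}$ for some $c_1,c_2>0$. The function $\rho$ takes values in $[0,1]$, is $0$ on $(-\infty,\lambda]$ and $1$ on $[2\lambda,\infty)$, and satisfies $|\rho^{(k)}|\le C_k\lambda^{-2k}$ for all $k$. Here $n^{-\varsigma}\le\lambda\le\lambda_0$, and the constant $\lambda_0<1$ is so small that $E[g'(T)^2\nu\nu^\top1\{f(T)\ge2\lambda_0\}]$ is positive definite.

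**(C6)** [Pilot] Almost surely, $|\tilde\theta-\theta_0|\le h/3$ for all large $n$. We write $\pi_n=P(|\tilde\theta-\theta_0|>h/3)$.

Each theorem is to be read as follows: *for every $\eta>0$ there is $\varsigma>0$ for which the conclusion holds.* Fixed and logarithmically decreasing trimming levels are therefore always allowed.

Condition (C1) is the one used for Theorem 3.3 of XHL, and their trimming function has the form required in (C5). Our smoothness and bandwidth conditions are weaker than theirs when $q=1$. In exchange we use a smooth compact kernel and a small $\varsigma$, whereas they allow any $\varsigma\le1/20$. We also use all moments of $X$; they list six, although their bound on $E(X|\theta^\top X)$ forces $X$ to be bounded. The pilot serves only to select the root, and we do not study the convergence of the iteration.

Let $N=\int Kuu^\top$, $K_1=K\,\iota_1^\top N^{-1}u$ and

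$$\kappa(x)=\int K_1(x+v)K(v)\,dv.$$

The functions $K_1$ and $\kappa$ are odd, and $\int x\kappa(x)dx=1$. Let $P_{q+1}$ be the monic orthogonal polynomial of degree $q+1$ for the weight $K$. Writing $\rho$ for $\rho\{f(T)\}$ inside expectations, define

$$W=E\{\rho\,g'(T)^2\nu\nu^\top\},\qquad \mathcal E_n=W^{-1}\frac1n\sum_i\rho\{f(T_i)\}g'(T_i)\nu_i\varepsilon_i,\qquad\Sigma=n\operatorname{Var}\mathcal E_n,$$

$$\beta=\frac{\int KP_{q+1}^2}{\{(q+1)!\}^2}\,W^{-1}E\{\rho\,g'(T)g^{(q+1)}(T)\mu^{(q+1)}(T)\},$$

$$\Omega=\sigma^4\Big(\int\kappa^2\Big)\,W^{-1}\Big[\int\rho\{f(t)\}^2\Psi(t)\,dt\Big]W^{-1}.$$

These quantities depend on the trimming but not on $h$. The eigenvalues of $W$, $\Sigma$ and $\Omega$ are bounded away from zero.

Finally, $B^\top M(\theta)=\mathcal M(Y,Y)$ for the bilinear form

$$\mathcal M(x,y)=n^{-2}\sum_{i,k}\omega_kd_k(x)K_{ik}Z_i\hat y_{ik}=n^{-2}\sum_{i,k}\omega_kd_k(x)K_{ik}\hat Z_{ik}y_i. \tag{4}$$

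Put $G_i=g(T_i)$ and $w_i=\mathcal M(G,e_i)$, where $e_i$ is the $i$th coordinate vector of $\mathbb R^n$. In the theorems $\mathcal M$ is evaluated at $\theta_0$, and $J_n=\sum_iw_ig'(T_i)Z_i^\top$. Let

$$r_n=n^{-1/2}+h^{q+1}+n^{-1}h^{-5/2}.$$

**Theorem 3.1 (Higher order expansion)** *Assume (C1)–(C6).*

*(a) Almost surely,*

$$\hat\theta-\theta_0=BJ_n^{-1}\{\mathcal M(G,\varepsilon)+\mathcal M(G,G)+\mathcal M(\varepsilon,\varepsilon)\}+O(n^{\eta-1/2}r_n).$$

*With $\mathcal Z_n=nh^{3/2}J_n^{-1}\mathcal M(\varepsilon,\varepsilon)$, the pair $(n^{1/2}\Sigma^{-1/2}\mathcal E_n,\ \Omega^{-1/2}\mathcal Z_n)$ converges in law to $N(0,I_{2p-2})$.*

*(b) If $s\ge q+2$, then almost surely*

$$\hat\theta-\theta_0=B\Big\{\mathcal E_n+\beta h^{2q+2}+\frac{\mathcal Z_n}{nh^{3/2}}\Big\}+O\Big\{n^\eta\Big(h^{2q+3}+\frac{h^2}{n^{1/2}}+\frac1{nh^{1/2}}+\frac1{n^{3/2}h^{5/2}}\Big)\Big\}. \tag{5}$$

Suppose that $h=n^{-a}$ with $1/(4q+4)<a<1/3$, and that $\lambda\to0$ slowly. Then (5) gives asymptotic normality with covariance $\sigma^2B[E\{g'(T)^2\nu\nu^\top\}]^{-1}B^\top$, the efficiency bound for normal errors. At $a=1/3$ the variance is inflated. At $a=1/(4q+4)$ a bias remains unless $\beta\to0$.

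Now take $q=1$, a fixed trimming function and $\beta\ne0$. The remainder in (5) is then $o(h^4+n^{-1}h^{-3/2})$ throughout the range (C5). XHL choose $h$ to minimize the mean squared Mahalanobis length of the terms that depend on $h$. Computed from the limit law of $\mathcal Z_n$, this criterion is

$$\beta^\top\Sigma^{-1}\beta\,h^8+\frac{\operatorname{tr}(\Sigma^{-1}\Omega)}{n^2h^3}.$$

Its minimizer is

$$h_\theta=\Big\{\frac{3\operatorname{tr}(\Sigma^{-1}\Omega)}{8\,\beta^\top\Sigma^{-1}\beta}\Big\}^{1/11}n^{-2/11}.$$

So the index calls for more smoothing than the link function, whose best bandwidth has order $n^{-1/5}$.

To describe the distribution, fix $c$ with $c_0=B^\top c\ne0$. Let $s_n^2$ be the variance of $c_0^\top J_n^{-1}\mathcal M(G,\varepsilon)$ given $X_1,\dots,X_n$, and put

$$\gamma_1=\frac{c_0^\top\beta}{(c_0^\top\Sigma c_0)^{1/2}},\qquad\gamma_2=\frac{c_0^\top\Omega c_0}{c_0^\top\Sigma c_0}.$$

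**Theorem 3.2 (Distribution of the estimator)** *Assume (C1)–(C6) and $E\varepsilon^6<\infty$.*

*(a) If $s\ge q+2$, then uniformly in $x$,*

$$P\Big\{\frac{c^\top(\hat\theta-\theta_0)}{s_n}\le x\Big\}=\Phi\Big(\frac{x-\gamma_1n^{1/2}h^{2q+2}}{\{1+\gamma_2/(nh^3)\}^{1/2}}\Big)+O\{n^\eta(r_n+n^{1/2}h^{2q+3})+\pi_n\}.$$

*(b) If $s\ge q+1$, then uniformly in $x$,*

$$P\Big\{\frac{c^\top(\hat\theta-\theta_0)}{\hat s}\le x\Big\}=\Phi(x)+O\{n^\eta(r_n+n^{1/2}h^{2q+2})+\pi_n\}.$$

Suppose that $\pi_n=O(n^{-1/2})$. For $q=1$, fixed trimming and $\gamma_1\ne0$, part (a) shows that the approximation by $\Phi$ has error of exact order $n^{1/2}h^4+(nh^3)^{-1}$. No bandwidth in (C5) brings this below order $n^{-5/14}$. Studentizing by (3) gives $O(n^{-11/26+\eta})$ at $h=n^{-3/13}$.

For $q\ge2$ and $n^{-1/5}\le h\le n^{-1/(2q+2)}$, the error in (b) is $O(n^{-1/2+\eta})$. One-sided and two-sided confidence intervals inherit this coverage error. With $q=2$, three derivatives suffice.

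The next result reduces the remainder itself, by the extrapolation device of Schucany and Sommers (1977). Let $m=\lceil q/2\rceil$, and choose $t_1,\dots,t_m$ with $\sum_lt_l=1$ and $\sum_lt_ll^{2j}=0$ for $1\le j<m$. Let $\check\theta$ be the normalization of $\sum_lt_l\hat\theta(lh)$, where $\hat\theta(lh)$ uses bandwidth $lh$.

**Theorem 3.3 (Smaller remainder)** *Assume (C1)–(C6) and $h\asymp n^{-1/(2q+3)}$. Almost surely,*

$$\check\theta-\theta_0=B\mathcal E_n+O\big(n^{\eta-1/2-q/(2q+3)}\big).$$

For $q=5$ the weights are $(3/2,-3/5,1/10)$ and the remainder is $O(n^{-23/26+\eta})$. The exponent $q/(2q+3)$ is the usual one for estimating $g'$ when $g$ has $q+1$ derivatives, in agreement with Dalalyan, Golubev and Tsybakov (2006). We do not prove a lower bound over all estimators.

## 4 An Example

Let $X$ have density proportional to $(1-|x|^2)_+^8$, let $g(t)=t$, and let $\varepsilon$ be normal and independent of $X$. For every unit $\theta$,

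$$f_\theta(t)\propto(1-t^2)_+^{8+(p-1)/2},\qquad E(X|\theta^\top X=t)=t\theta,\qquad\operatorname{Var}(X|\theta^\top X=t)=\frac{1-t^2}{p+17}(I-\theta\theta^\top).$$

Take $q=1$, $h=n^{-1/5}$, a kernel as in (C4), and the trimming function of XHL with $\lambda=n^{-\varsigma}$ and $\varsigma$ small. Both their conditions and ours hold. Here $\beta=0$, and Theorem 3.1 gives

$$n^{7/10}(B^\top\hat\theta-\mathcal E_n)\ \xrightarrow{\mathcal L}\ N\Big(0,\ \frac{4(p+18)^2}{3(p+17)}\,\sigma^4\Big(\int\kappa^2\Big)I_{p-1}\Big). \tag{6}$$

Suppose that Theorem 3.3 of XHL were true. Their estimator would satisfy (C6) as its own pilot, so (6) would apply to it. Once its sign and normalization are corrected, their linear term equals $B\mathcal E_n+O_P(n^{-1})$. Their theorem would therefore make the left side of (6) tend to zero for small $\varsigma$, a contradiction.

The discrepancy arises in the proof of their Lemma 5.2. The factor $h^{-1}$ in the definition of their $\mathcal B_n^\theta$ is lost when the off-diagonal sum is written out.

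## 5 Proof of Theorems

We adapt the notation for stochastic domination of Erdős, Knowles and Yau (2013). Write $U\prec a$, or $U=O_\prec(a)$, if there is $C$ such that, for all $\epsilon,L>0$ and all large $n$,

$$P(|U|>n^\epsilon\lambda^{-C}a)\le n^{-L}.$$

Such bounds are uniform in the sample indices, and they hold almost surely for large $n$ by the Borel–Cantelli lemma. Only finitely many exponents $C$ occur. We take $\varsigma$ so small that every factor $\lambda^{-C}$ is negligible against $n^{\eta}$ and $h^{-1/4}$. Put $\delta_n=(nh)^{-1/2}$. By (C5), $\delta_n=O(h)$.

*Truncation.* Let $\tau=n^{1/3}$ for Theorems 3.1 and 3.3, and $\tau=n^{1/4}$ for Theorem 3.2. The event $\max_{i\le n}|\varepsilon_i|\le\tau$ holds almost surely for large $n$ in the first case. It has probability $1-O(n^{-1/2})$ in the second.

On this event, replacing $\varepsilon_i$ by the centred version of $\varepsilon_i1(|\varepsilon_i|\le\tau)$ adds a constant $O(\tau^{-2})$ to every response. This leaves $M$, $\mathcal M$ and $\hat s$ unchanged, and changes $\mathcal E_n$ by $O_\prec(n^{-1})$. The error variance changes by $O(n^{-1/3})$ in the first case and by $O(n^{-1})$ in the second, which affects no conclusion. We therefore assume $|\varepsilon_i|\le2\tau$ from now on.

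*Coordinates.* For $|b|\le h$ let $\theta(b)=(1-|b|^2)^{1/2}\theta_0+Bb$. In the lemmas, $T_i$, $G_i=g(T_i)$, $\mathcal M$ and $w_i$ are evaluated at $\theta(b)$. The density of $T$ is $f_b$, while $\mu_b(t)=E(Z|T=t)$ and $\nu_i=Z_i-\mu_b(T_i)$. The matrix $J_n$ always refers to $b=0$. The symbol $\partial$ denotes a partial derivative in $b$.

Let $A_{ij}=\mathcal M(e_i,e_j)$. Put $\bar A_{ij}=(A_{ij}+A_{ji})/2$ for $i\ne j$, and $\bar A_{ii}=0$. Call $y\in\mathbb R^n$ *regular* if

$$y_i=\varphi_0(T_i)+\varphi_1(T_i)^\top Z_i+O_\prec(h),$$

where the suprema and Lipschitz constants of $\varphi_0$ and $\varphi_1$ are $\prec1$. Finally, with $K_h=K(\cdot/h)/h$, let

$$a_h=K_h*\{\omega(K_h*f)fg'\},\qquad W_h=E\{a_h(T)g'(T)\nu\nu^\top\}\quad(\text{at }b=0).$$

The first three lemmas assume (C1)–(C5).

**Lemma 5.1 (Coefficients)** *The following hold uniformly in $|b|\le h$.*

*(a) $nw_i=\rho\{f_b(T_i)\}g'(T_i)\nu_i+O_\prec(h)$, and $\partial w_i\prec n^{-1}$.*

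*(b) $A_{ij}=n^{-2}h^{-2}[\kappa(v_{ij})\omega\{f_b(T_j)\}\nu_j+O_\prec(h)]$, and $\partial A_{ij}\prec n^{-2}h^{-3}$. Both vanish unless $|v_{ij}|\le2$. In particular $A_{ii}\prec n^{-2}h^{-1}$.*

*(c) $\mathcal M(e_i,G)\prec h^{q+1}/n$. If $y$ is regular, then $\mathcal M(y,e_i)\prec n^{-1}$ and $\mathcal M(e_i,y)\prec n^{-1}$.*

*(d) At $b=0$, $J_n=W+O_\prec(h)$ and $nJ_n^{-1}w_i=W_h^{-1}a_h(T_i)\nu_i+O_\prec(\delta_n+h^q)$. If $q=1$ and $s\ge3$, then $h^q$ may be replaced by $h^2$.*

**Lemma 5.2 (Bias and diagonal)** *There is a function $F_n\prec h^{2q+2}$ of the covariates such that, for each fixed $|b|\le h$ and with constants free of $b$,*

$$\mathcal M(G,G)=F_n+O_\prec\{(n^{-1/2}+|b|)h^{q+1}\},\qquad\sum_iA_{ii}\varepsilon_i^2\prec n^{-1}+n^{-3/2}h^{-2}.$$

*If $s\ge q+2$, then $F_n=h^{2q+2}\{W\beta+O_\prec(h)\}$.*

**Lemma 5.3 (Linearization)** *Let $U_n=F_n+\sum_iw_i(0)\varepsilon_i+\sum_{i,j}\bar A_{ij}(0)\varepsilon_i\varepsilon_j$. The last sum is $\prec n^{-1}h^{-3/2}$, and $U_n\prec n^{-1/2}$. Uniformly in $|b|\le h$,*

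$$B^\top M\{\theta(b)\}=U_n-J_nb+O_\prec\{|b|^2+(|b|+n^{-1/2})r_n\}. \tag{7}$$

**Lemma 5.4 (Normal approximation)** *Let the $\xi_i$ be i.i.d. with mean $0$, variance $1$ and fourth moment $m_4$. Let $H$ be symmetric with zero diagonal, and suppose that $|x|^2+2\|H\|_F^2=1$. Put $\chi^2=\max_i(x_i^2+\sum_jH_{ij}^2)$. For an absolute constant $C$,*

$$\sup_z|P(x^\top\xi+\xi^\top H\xi\le z)-\Phi(z)|\le C\,(m_4\chi+|Hx|+\|H^2\|_F).$$

We also use the elementary bounds for sums in Lemmas 6.1 and 6.2 below.

**Proof of Theorem 3.1** By (7), with probability $1-O(n^{-L})$ the continuous map $b\mapsto b+J_n^{-1}B^\top M\{\theta(b)\}$ sends the ball $|b|\le h/4$ into itself. Brouwer's theorem gives a zero of $B^\top M$ in that ball. It is a root of $M$, because $\theta^\top M(\theta)=0$. By (C6), the root nearest to $\tilde\theta$ therefore has $|b|\le h$.

For all roots with $|b|\le h$ simultaneously, (7) gives first $|b|\prec n^{-1/2}$ and then

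$$\theta(b)-\theta_0=BJ_n^{-1}U_n+O_\prec(n^{-1/2}r_n). \tag{8}$$

Together with Lemma 5.2 at $b=0$, this is the expansion in (a).

From here on the coefficients are taken at $b=0$. Put $y_i=\omega\{f(T_i)\}\nu_i$. Since $\kappa$ is odd,

$$\bar A_{ij}=\tfrac12n^{-2}h^{-2}\{\kappa(v_{ij})(y_j-y_i)+O_\prec(h)\}.$$

Lemma 6.1 gives $\sum_i\kappa(v_{ij})^2=nh\{f(T_j)\int\kappa^2+O_\prec(h)\}$ and $\sum_i\kappa(v_{ij})^2y_i\prec nh^2$. Also $E\{f(T_j)y_jy_j^\top\}=\int\rho(f)^2\Psi$. Hence

$$2\sigma^4\sum_{i,j}\bar A_{ij}\bar A_{ij}^\top=\frac{W\Omega W+O_\prec(h)}{n^2h^3},\qquad\sigma^2\sum_iw_iw_i^\top=\frac{W\Sigma W+O_\prec(h)}n, \tag{9}$$

where the second formula comes from Lemma 5.1(a).

By Lemma 5.2, the diagonal contributes $O_\prec(h)$ to $\mathcal Z_n$. Remove it, and condition on the covariates. Any unit linear combination of the pair in (a) then has the form $x^\top\xi+\xi^\top H\xi$ with $\xi=\varepsilon/\sigma$. Its variance is $1+O_\prec(h)$.

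Lemma 5.1(b) gives $\chi\prec n^{-1/2}$. Bounding the operator norm by the largest absolute row sum gives $\|H\|_{op}\prec h^{1/2}$. Since $m_4=O(n^{1/3})$, the bound of Lemma 5.4 tends to zero. The Cramér–Wold device completes (a).

For (b), write

$$a_h(t)=\int K(v)\,\omega\Big\{\int K(v')f(t+hv+hv')dv'\Big\}(fg')(t+hv)\,dv .$$

This formula defines an even function of $h$ whose first $s-1$ derivatives are $\prec1$, uniformly in $t$. Consequently,

$$h\mapsto W_h^{-1}a_h(t)\ \text{ is even, has } s-1 \text{ derivatives}\prec1,\ \text{and equals } W^{-1}\rho\{f(t)\}g'(t)\text{ at }0. \tag{10}$$

When $s\ge3$, Lemmas 5.1(d) and 6.2 now give

$$J_n^{-1}\mathcal M(G,\varepsilon)=\mathcal E_n+O_\prec\{n^{-1/2}(h^2+\delta_n)\}.$$

Lemma 5.2 identifies the bias, and (5) follows. ■

**Proof of Theorem 3.2** Outside an event of probability $\pi_n+O(n^{-1/2})$, the estimator is a root $\theta(\hat b)$ to which (8) applies. Put $a^\top=c_0^\top J_n^{-1}$, $x_i=a^\top w_i(0)$ and $H_{ij}=a^\top\bar A_{ij}(0)$. Then

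$$c^\top(\hat\theta-\theta_0)=a^\top F_n+S+O_\prec(n^{-1/2}r_n),\qquad S=x^\top\varepsilon+\varepsilon^\top H\varepsilon. \tag{11}$$

The conditional variance of $S$ is $\tilde s^2=\sigma^2|x|^2+2\sigma^4\|H\|_F^2$. By (9), $n\tilde s^2$ is bounded below and is $\prec1$.

Each coordinate of $(nw_i)_i$ is regular by Lemma 5.1(a). Parts (b) and (c) of that lemma therefore give

$$x_i\prec n^{-1},\quad(Hx)_i\prec n^{-2},\quad\sum_jH_{ij}^2\prec(nh)^{-3},\quad\|H\|_{op}\prec(nh)^{-1},\quad\|H\|_F\prec n^{-1}h^{-3/2}.$$

By Lemma 5.4, the conditional law of $S/\tilde s$ is within $O_\prec(n^{-1/2}+n^{-1}h^{-5/2})$ of $\Phi$ in Kolmogorov distance. By (9) and Lemma 5.2, if $s\ge q+2$,

$$\frac{a^\top F_n}{s_n}=n^{1/2}h^{2q+2}\{\gamma_1+O_\prec(h)\},\qquad\frac{\tilde s^2}{s_n^2}=1+\frac{\gamma_2+O_\prec(h)}{nh^3}.$$

A small shift of size $e$, or a relative change of scale of size $e$, changes $\Phi$ by $O(e)$ uniformly. Since $(nh^2)^{-1}\le r_n$, this proves (a).

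By the same observation and (11), part (b) follows once we show that

$$\hat s^2=\tilde s^2+O_\prec(r_n/n). \tag{12}$$

*The Jacobian.* We have $\hat B=BR+O(|\hat b|)$ for an orthogonal matrix $R$. The points used in $\hat J$ have coordinates $\hat b+n^{-1/2}R_l+O_\prec(n^{-1})$, where $R_l$ is the $l$th column of $R$. Subtracting (7) at $\hat b$ from (7) at these points gives $\hat J=R^\top J_nR+O_\prec(r_n)$. Hence $\zeta=Ba+O_\prec(r_n)$.

*The derivatives.* The derivatives of $M$ in $Y$ are orthogonal to $\theta(b)$. Their components along $\theta_0$ are thus smaller by a factor $O(|b|)$ than their components along $B$. Write $Y=G+\Delta+\varepsilon$ with $\Delta_i=g(\theta_0^\top X_i)-g(T_i)$. The vector $\Delta/|b|$ is regular by (15) below. Lemmas 5.1 and 6.2 give, uniformly in $b$,

$$B^\top\frac{\partial M}{\partial Y_i}=\mathcal M(Y,e_i)+\mathcal M(e_i,Y)=w_i(0)+2\sum_j\bar A_{ij}(0)\varepsilon_j+\frac1nO_\prec\Big(|b|+h^{q+1}+\frac{|b|}{n^{1/2}h^{5/2}}+\frac\tau{nh}\Big).$$

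Here $\tau/(nh)\le n^{-3/4}h^{-5/4}\le r_n$. So $D_i=(x+2H\varepsilon)_i+O_\prec(r_n/n)$, and $(x+2H\varepsilon)_i\prec n^{-1}$. Similarly, Lemma 5.1(b) gives

$$\sum_{i\ne j}D_{ij}^2=4\|H\|_F^2+O_\prec\{(r_n+n^{-1/2}h^{-1})n^{-2}h^{-3}\}=4\|H\|_F^2+O_\prec(r_n/n).$$

The entries of $H^2$ are $\prec(nh)^{-3}$ and vanish unless $|v_{ij}|\le4$. Apply Lemma 6.2, and Bernstein's inequality for the diagonal, where $\varepsilon_i^2\le4n^{1/2}$. We obtain

$$x^\top H\varepsilon\prec n^{-3/2},\qquad\varepsilon^\top H^2\varepsilon-\sigma^2\|H\|_F^2\prec n^{-2}h^{-5/2}+n^{-3/2}.$$

Therefore $\sum_iD_i^2=|x|^2+4\sigma^2\|H\|_F^2+O_\prec(r_n/n)$.

*The error variance.* For untrimmed $k$,

$$\hat Y_{kk}=\varepsilon_k-\sum_jL_{kj}\varepsilon_j+O_\prec(h^{q+1}+|b|),$$

where the smoothing weights $L_{kj}\prec(nh)^{-1}$ vanish unless $|v_{jk}|\le1$. Lemma 6.2 gives $\sum_jL_{kj}\varepsilon_j\prec\delta_n$ and

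$$n^{-1}\sum_{k,j}\rho(\hat f_k)L_{kj}\varepsilon_k\varepsilon_j\prec(nh)^{-1}.$$

Bernstein's inequality gives $n^{-1}\sum_k\rho(\hat f_k)(\varepsilon_k^2-\sigma^2)\prec n^{-1/2}$. Moreover $n^{-1}\sum_k\rho(\hat f_k)=E\rho\{f(\theta_0^\top X)\}+O_\prec(h)$ is bounded below. These bounds are uniform in $b$ by the remark after Lemma 6.2. Hence $\hat\sigma^2=\sigma^2+O_\prec(r_n)$.

Substitution in (3) proves (12). ■

**Proof of Theorem 3.3** Here $n^{-1}h^{-3/2}\asymp n^{-1/2}h^q$. This order also bounds $h^{2q+2}$, $n^{-1/2}\delta_n$ and $n^{-1/2}r_n$. So (8) and Lemmas 5.1(d), 5.3 and 6.2 give

$$\hat\theta(lh)-\theta_0=\frac1n\sum_iBW_{lh}^{-1}a_{lh}(T_i)\nu_i\varepsilon_i+O_\prec(n^{-1/2}h^q).$$

By (10), Taylor's formula and the choice of the $t_l$,

$$\sum_lt_lW_{lh}^{-1}a_{lh}=W^{-1}\rho(f)g'+O_\prec(h^q).$$

Another application of Lemma 6.2 gives the claim for $\sum_lt_l\hat\theta(lh)$. Normalization changes this vector by $O_\prec(n^{-1})$. ■

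## 6 Proofs of the Lemmas

We begin with two bounds for sums. For a monomial $V$ in $X$ of degree at most two, put $m_V(t,b)=f_b(t)E(V|T=t)$.

**Lemma 6.1** *Uniformly in $t$, in $|b|\le h$, and in functions $\psi$ supported in $[-4,4]$ with total variation at most one,*

$$\frac1{nh}\sum_j\psi\Big(\frac{T_j-t}h\Big)V_j=\int\psi(v)m_V(t+hv,b)\,dv+O_\prec(\delta_n)=m_V(t,b)\int\psi+O_\prec(h).$$

*In particular, every interval of length $h$ contains $O_\prec(nh)$ of the $T_j$.*

**Proof of Lemma 6.1** Such a $\psi$ is a signed mixture, of bounded mass, of indicators of subintervals of $[-4,4]$. It suffices to treat these indicators, with the positive and negative parts of $V$ taken separately.

Discarding observations with $|X_j|>n^\epsilon$ changes the sum with probability $O(n^{-L})$ and its mean by $O(n^{-L})$, for any $L$. The remaining summands are bounded by $n^{2\epsilon}$ and have variance $O(n^{4\epsilon}h)$. Bernstein's inequality and a union bound give the first equality for all $b$ and all endpoints on a grid of mesh $n^{-2}$. Any other indicator lies between two grid indicators whose means differ negligibly, since $f_b$ is bounded.

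The second equality holds because $m_V$ is Lipschitz in $t$ and $\delta_n=O(h)$. ■

**Lemma 6.2** *Fix $b$.*

*(a) If $x_i\prec a$ are functions of $T_1,\dots,T_n$, then $\sum_ix_i\nu_i\prec an^{1/2}$.*

*(b) If $x_i\prec a$ are functions of the covariates, then $\sum_ix_i\varepsilon_i\prec an^{1/2}$.*

*(c) Let $H_{ij}\prec a$ be functions of the covariates, with $O_\prec(nh)$ non-zero entries in each row and column. Then $\sum_jH_{ij}\varepsilon_j\prec a(nh)^{1/2}$ and $\sum_{i\ne j}H_{ij}\varepsilon_i\varepsilon_j\prec anh^{1/2}$.*

**Proof of Lemma 6.2** Given the $T_j$, the $\nu_i$ are independent and centred. The Marcinkiewicz–Zygmund inequality bounds the $L^k$ norm of $\sum_ix_i\nu_i/|x|$ by $C_k\|\max_i|\nu_i|\|_k=O(n^{1/k})$ for every $k\ge2$. This gives (a).

Part (b) and the first claim in (c) follow from Bernstein's inequality given the covariates, because $\tau=O\{(nh)^{1/2}\}$.

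For the last claim, write the sum as $\sum_jR_j\varepsilon_j$, where

$$R_j=\sum_{i<j}(H_{ij}+H_{ji})\varepsilon_i\prec a(nh)^{1/2}.$$

Replace $R_j$ by zero when it violates this bound, and apply the martingale Bernstein inequality of Freedman (1975). ■

*Remark.* Suppose that a bound of size at least $n^{-C}$ holds for each fixed $b$, with constants free of $b$. If the quantity bounded has derivative $\prec n^C$, a union bound over a polynomially fine grid makes the bound uniform in $b$. This applies to $M$, its derivatives in $Y$, and $\hat\sigma^2$, since the relevant $S_k^{-1}$ are $\prec1$ uniformly in $b$ by (14) below.

We also need continuity in $b$. For $V$ of degree at most one and a smooth, compactly supported $\varphi$,

$$\partial E\{V\varphi(T)\}=E\{V\,\partial T\,\varphi'(T)\}=-\int\varphi\,m_{V\partial T}' .$$

Since $\partial T$ is linear in $X$, (C2) gives

$$\sup_t|m_V(t,b)-m_V(t,0)|=O(|b|). \tag{13}$$

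**Proof of Lemma 5.1** Lemma 6.1 gives $\hat f_k=f_b(T_k)+O_\prec(h)$. If $f_b(T_i)<\lambda/2$, then $\omega_k$ and $\partial\omega_k$ vanish whenever $|v_{ik}|\le4$, and so do the asserted leading terms involving $i$. By (13), we need only consider windows on which $f_b$ and $f_0$ exceed $\lambda/4$. There $\mu_b$ and its first $s$ derivatives are $\prec1$, and $\mu_b-\mu_0\prec|b|$.

On these windows, Lemma 6.1 and Taylor's formula give, for $|v_{ik}|\le1$,

$$S_k=f_b(T_k)N+O_\prec(h),\qquad\ell_k(Z)=\iota_0\mu_b(T_k)^\top+O_\prec(h),$$

$$\hat Z_{ik}=\nu_i+O_\prec(h),\qquad d_k(G)=g'(T_k)+O_\prec(h^q). \tag{14}$$

Write $d_k(y)=n^{-1}\sum_i\alpha_{ik}y_i$. Then $\alpha_{ik}=h^{-2}\{K_1(v_{ik})/f_b(T_k)+O_\prec(h)\}$, and $\alpha_{ik}=0$ unless $|v_{ik}|\le1$. By (4),

$$nw_i=\frac1n\sum_k\omega_kd_k(G)K_{ik}\hat Z_{ik},\qquad A_{ij}=n^{-3}\sum_k\omega_k\alpha_{ik}K_{jk}\hat Z_{jk}.$$

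Insert the approximations above, freeze the Lipschitz factors at $T_i$ or $T_j$, and apply Lemma 6.1 to the sums over $k$. This gives the expansions in (a) and (b). Differentiating any factor of $A_{ij}$ costs at most $O_\prec(h^{-1})$, and $\kappa(0)=0$. So (b) is proved.

For $\partial w_i$ we must avoid the factor $h^{-1}$. Let $\psi$ be $K$ times a polynomial, and let $V$ have degree at most one. Since $\int\psi'=0$, Lemma 6.1 gives

$$\partial\Big\{\frac1{nh}\sum_i\psi(v_{ik})V_i\Big\}=\frac1{nh^2}\sum_i\psi'(v_{ik})(\partial T_i-\partial T_k)V_i\prec1.$$

Thus $\partial S_k$, $\partial\omega_k$ and $\partial\ell_k(Z)$ are $\prec1$. So is $\partial\hat Z_{ik}$, because all rows of $\ell_k(Z)$ except the first are $\prec h$.

Next, $d_k(G)=g'(T_k)+d_k(R)$, where $R_i=g(T_i)-g(T_k)-g'(T_k)(T_i-T_k)$. On the window, $R_i\prec h^2$ and $\partial R_i\prec h$. Hence $\partial d_k(G)\prec1$.

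It remains to treat the term of $n\,\partial w_i$ in which $K_{ik}$ is differentiated. There $\omega_kd_k(G)\hat Z_{ik}$ equals a quantity free of $k$, up to $O_\prec(h)$. Lemma 6.1 and $\int K'=0$ show that this term too is $\prec1$. This proves (a).

For (c), let $R$ now be $g$ minus its Taylor polynomial of degree $q$ at $T_k$. Then

$$\frac1n\sum_jK_{jk}\hat Z_{jk}G_j=\frac1n\sum_jK_{jk}\{Z_j-\mu_b(T_k)+O_\prec(h)\}R(T_j)\prec h^{q+2},$$

by Lemma 6.1 with $\psi(v)=K(v)R(T_k+hv)/h^{q+1}$. Multiplying by $n^{-2}\omega_k\alpha_{ik}$ and summing over $k$ gives the bound for $\mathcal M(e_i,G)$.

For regular $y$, insert (b) in $\sum_jA_{ji}y_j$ and $\sum_jA_{ij}y_j$, and freeze all Lipschitz coefficients at $T_i$. The errors total $O_\prec(n^{-1})$. What remains is $n^{-2}h^{-2}\sum_j\kappa(v_{ij})Q(Z_j)$, where $Q$ is a polynomial of degree at most two with coefficients $\prec1$. This is $\prec n^{-1}$ by Lemma 6.1, since $\int\kappa=0$.

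For (d), the formula for $J_n$ follows from (a) by averaging. The first equality of Lemma 6.1 gives $\hat f_k=(K_h*f)(T_k)+O_\prec(\delta_n)$ and $\ell_k(\nu)\prec\delta_n$. The residuals of $\mu(T_i)$ are $\prec h^{q+1}$, so $\hat Z_{ik}=\nu_i+O_\prec(\delta_n+h^{q+1})$. Applying the same equality to the sum over $k$ yields

$$nw_i=a_h(T_i)\nu_i+O_\prec(\delta_n+h^q).$$

Averaging gives $J_n=W_h+O_\prec(\delta_n+h^q)$, and the claim follows.

The error $h^q$ comes only from $d_k(G)$. If $q=1$ and $s\ge3$, then

$$d_k(G)-g'(T_k)=\tfrac12hg''(T_k)\Big\{\int v^2K_1(v)\,dv+O_\prec(h)\Big\}+O_\prec(h^2)\prec h^2,$$

because $K_1$ is odd. ■

**Proof of Lemma 5.2** We have $\mathcal M(G,G)=n^{-1}\sum_ix_iZ_i$, where

$$x_i=n^{-1}\sum_k\omega_kd_k(G)K_{ik}\hat G_{ik}\prec h^{q+1}$$

depends only on the $T_j$. Split $Z_i$ into $\nu_i$, $(\mu_b-\mu_0)(T_i)$ and $\mu_0(T_i)$. The first part contributes $O_\prec(n^{-1/2}h^{q+1})$ by Lemma 6.2(a). The second contributes $O_\prec(|b|h^{q+1})$. By orthogonality of the residuals, the third contributes

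$$F(b)=n^{-2}\sum_{i,k}\omega_kd_k(G)K_{ik}\hat G_{ik}\hat\mu_{ik},$$

where $\hat\mu_{ik}$ is the residual of the responses $\mu_0(T_i)$.

Residuals do not change when a fixed polynomial of degree $q$ is subtracted. Subtract the Taylor polynomial at the current value of $T_k$, and hold it fixed while differentiating. This shows that $\hat G_{ik}$ and $\hat\mu_{ik}$ are $\prec h^{q+1}$ and have derivatives $\prec h^q$. Hence $F\prec h^{2q+2}$ and $\partial F\prec h^{2q+1}$. The first claim follows with $F_n=F(0)$.

If $s\ge q+2$, one more Taylor term and Lemma 6.1 give

$$\hat G_{ik}=h^{q+1}\Big\{\frac{g^{(q+1)}(T_k)}{(q+1)!}P_{q+1}(v_{ik})+O_\prec(h)\Big\},$$

and likewise for $\hat\mu_{ik}$. Summing over $i$ by Lemma 6.1 and averaging over $k$ gives the formula for $F_n$.

For the diagonal, recall that $A_{ii}\prec n^{-2}h^{-1}$, $\varepsilon_i^2\le4n^{2/3}$ and $E\varepsilon_i^4=O(n^{1/3})$. Bernstein's inequality gives

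$$\sum_iA_{ii}(\varepsilon_i^2-\sigma^2)\prec n^{-4/3}h^{-1}=O(n^{-1}).$$

In $\sum_iA_{ii}=n^{-3}\sum_{i,k}\omega_k\alpha_{ik}K_{ik}\hat Z_{ik}$, split $Z_i=\mu_b(T_i)+\nu_i$. The residuals of the first part are $\prec h^{q+1}$ and contribute $O_\prec(n^{-1}h^{q-1})$. The second part contributes $\sum_jx'_j\nu_j$, where $x'_j\prec n^{-2}h^{-2}$ depends only on the $T_i$. By Lemma 6.2(a) this is $\prec n^{-3/2}h^{-2}$. ■

**Proof of Lemma 5.3** The bounds on $U_n$ and its quadratic part follow from Lemmas 5.1, 5.2 and 6.2, and (C5).

Fix $b$ and write $Y=G+\Delta+\varepsilon$. Taylor's formula gives

$$\Delta_i=-g'(T_i)Z_i^\top b+O_\prec(|b|^2), \tag{15}$$

with $T_i$ evaluated at either $b$ or $0$. Since $|b|\le h$, the vector $\Delta/|b|$ is regular. We expand $\mathcal M(Y,Y)$ by bilinearity.

Lemma 5.2 handles $\mathcal M(G,G)$. By Lemma 5.1(a), (15) and Lemma 6.2(b),

$$\mathcal M(G,\Delta)=-J_nb+O_\prec(|b|^2),\qquad\mathcal M(G,\varepsilon)=\sum_iw_i(0)\varepsilon_i+O_\prec(|b|n^{-1/2}).$$

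By Lemmas 5.1(c) and 6.2(b),

$$\mathcal M(\Delta+\varepsilon,G)\prec(|b|+n^{-1/2})h^{q+1},\qquad\mathcal M(\Delta,\Delta)\prec|b|^2,\qquad\mathcal M(\Delta,\varepsilon)+\mathcal M(\varepsilon,\Delta)\prec|b|n^{-1/2}.$$

The diagonal of $\mathcal M(\varepsilon,\varepsilon)$ is $\prec n^{-1/2}r_n$ by Lemma 5.2.

Finally, $A_{ij}(b)-A_{ij}(0)\prec|b|n^{-2}h^{-3}$, and this array has $O_\prec(nh)$ non-zero entries in each row and column. By Lemma 6.2(c), the off-diagonal part of $\mathcal M(\varepsilon,\varepsilon)$ differs from its value at $b=0$ by $O_\prec(|b|n^{-1}h^{-5/2})$.

Adding the terms gives (7) for fixed $b$. The remark after Lemma 6.2 makes it uniform. ■

**Proof of Lemma 5.4** We use Stein's method with the monotonicity argument of Shao and Zhang (2019). Related bounds for quadratic forms are in Privault and Serafin (2020).

Put $P_i=x_i+(H\xi)_i$ and $Q_i=x_i+2(H\xi)_i$. Neither involves $\xi_i$, and the statistic is $S=\sum_i\xi_iP_i$. Replacing $\xi_i$ by an independent copy $\xi_i'$ turns $S$ into $S-\Delta_i$, where $\Delta_i=(\xi_i-\xi_i')Q_i$.

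Let $F$ be the bounded solution of $F'(y)-yF(y)=1(y\le z)-\Phi(z)$. Then $|F'|\le1$, and $yF(y)$ is increasing and bounded by one in absolute value (Chen, Goldstein and Shao, 2011, Lemma 2.3). Exchangeability gives

$$E\{SF(S)\}=\tfrac12\sum_iE[(\xi_i-\xi_i')P_i\{F(S)-F(S-\Delta_i)\}].$$

We replace the difference in braces by $\Delta_iF'(S)$. Up to a constant, $F'$ is the difference of two increasing functions $\varphi$ with $|\varphi|\le1$. For each of them,

$$\Big|\int_{-\Delta_i}^0\{\varphi(S+t)-\varphi(S)\}dt\Big|\le\Delta_i\{\varphi(S)-\varphi(S-\Delta_i)\}.$$

By exchangeability again, each contributes an error of at most

$$\sum_iE\{|\xi_i-\xi_i'||P_i|\Delta_i\varphi(S)\}\le E\Big|\sum_i|P_i|Q_i\psi_1(\xi_i)\Big|,$$

where $\psi_1(y)=E\{(y-\xi')|y-\xi'|\}$. With $\psi_2(y)=y^2-1$, the Kolmogorov distance is therefore at most

$$E\Big|1-\sum_iP_iQ_i\Big|+\tfrac12E\Big|\sum_iP_iQ_i\psi_2(\xi_i)\Big|+2E\Big|\sum_i|P_i|Q_i\psi_1(\xi_i)\Big|. \tag{16}$$

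The variable $\sum_iP_iQ_i=|x|^2+3x^\top H\xi+2\xi^\top H^2\xi$ has mean one. Its standard deviation is at most $C(|Hx|+\|H^2\|_F+m_4^{1/2}\chi)$.

The other two sums in (16) have the form $\sum_iU_i\psi(\xi_i)$. Here $U_i$ does not involve $\xi_i$, $E\psi(\xi)=0$ and $|\psi(y)|\le1+y^2$. The diagonal terms of the second moment total at most

$$Cm_4^2\sum_i\Big(x_i^2+\sum_jH_{ij}^2\Big)^2\le Cm_4^2\chi^2 .$$

For $i\ne j$, let $U_i^j$ be $U_i$ with $\xi_j$ set to zero. Since $\psi$ is centred,

$$E\{U_iU_j\psi(\xi_i)\psi(\xi_j)\}=E\{(U_i-U_i^j)(U_j-U_j^i)\psi(\xi_i)\psi(\xi_j)\}.$$

Moreover,

$$|U_i-U_i^j|\le C|H_{ij}\xi_j|\Big(|x_i|+\Big|\sum_{l\ne j}H_{il}\xi_l\Big|+\chi|\xi_j|\Big),$$

and the inner sum involves neither $\xi_i$ nor $\xi_j$. By independence and the Cauchy–Schwarz inequality, each cross term is at most $Cm_4^2\chi^2H_{ij}^2$ in absolute value. Since $\|H\|_F\le1$, the last two terms of (16) are at most $Cm_4\chi$. ■
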